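\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\alg}{\mathrm{MC}^{2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{$\alg$ Revisited: A Short Proof for Two-Phase\\ Leveraged Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-rank matrix can be completed from few entries if these are sampled according to its leverage scores. When the scores are unknown, the algorithm $\alg$ of Eftekhari, Wakin, and Ward estimates them from a uniform sample and then samples again. We give a simpler proof of its main recovery guarantee. A score can be seriously underestimated only if one linear function of the sampling indicators fails to be positive, and the mean and variance of that function suffice to control this event. Because each row is measured against its own norm, the variance bound involves no singular values. The proof therefore also removes the fourth power of the condition number from the required first-phase sampling rate. The algorithm, the success probability, and the bound on the number of samples are unchanged.
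\end{abstract}

\section{Introduction}

In \emph{matrix completion}, one observes some entries of a matrix $M\in\R^{n\times n}$ of rank $r$ and seeks the rest. Write $M=U\Sigma V^*$, where $U,V\in\R^{n\times r}$ have orthonormal columns and $\Sigma$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_r>0$, and let $\kappa=\sigma_1/\sigma_r$. How often a row or column should be sampled depends on its \emph{leverage score},
\begin{equation}\label{eq:scores}
\mu_i=\frac nr\|U[i,:]\|_2^2,\qquad \nu_j=\frac nr\|V[j,:]\|_2^2,\qquad i,j\in[1:n].
\end{equation}
Here $[a:b]$ denotes the integers from $a$ to $b$. Chen, Bhojanapalli, Sanghavi, and Ward \cite{CBSW} showed that $O(rn\log^2n)$ entries suffice when $M[i,j]$ is sampled at a rate proportional to $\mu_i+\nu_j$. Under uniform sampling, their bound grows by a factor equal to the largest score.

The scores are rarely known beforehand. The two-phase algorithm $\alg$ of Eftekhari, Wakin, and Ward \cite{EWW} estimates them from the row and column norms of a uniform sample, and uses the estimates to draw a second sample. The main theorem of that paper \cite[Theorem~4]{EWW} gives a first-phase sampling rate at which this procedure recovers $M$ exactly.

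\subsection{Our contributions}

We reprove that theorem with fewer ingredients and under a weaker hypothesis.

Each estimate in $\alg$ is a ratio: the sampled energy of a row or column over the sampled energy of the matrix. The proof in \cite{EWW} controls the numerator with Chebyshev's inequality and the denominator with Bernstein's inequality. Each estimate passes through $\sigma_1$ and $\sigma_r$ and yields its own condition on the sampling rate, and the two conditions must then be reconciled. We replace this analysis with two observations.
\begin{enumerate}
\item \emph{The denominator needs no analysis of its own.} The sampled fraction $X$ of the total energy is a convex combination of the sampled fractions $X_k$ of the row energies, so it inherits their mean and their variance bound. All that recovery requires of row $i$ is $3X_i-X>0$, and one application of Chebyshev's inequality gives this.
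\item \emph{The spectrum plays no role in the fluctuations.} A normalized row of $M$ is a unit vector in the span of $V$. Its coordinates, and hence the variance of $X_k$, are bounded by the leverage scores alone.
\end{enumerate}
In addition, a single inequality handles large and small scores together. This removes the case distinctions of \cite{EWW} and its separate appeal to a theorem on uniform completion.

It is asked in \cite[Section~3.1]{EWW} whether the factor $\kappa^4$ in the first-phase rate can be lowered to $\kappa^2$. By the second observation, it can be deleted.

We use no result proved in \cite{EWW}. Like that paper, we take as given the theorem of \cite{CBSW} on sampling with prescribed probabilities. That theorem supplies a constant in the definition of $\alg$ and says nothing about estimating scores.

\paragraph{Organization}
Section~\ref{sec:review} states the result of \cite{CBSW}. Section~\ref{sec:alg} presents the algorithm and its guarantees; the whole proof of the main theorem is in Sections~\ref{sec:pflem} and~\ref{sec:pfthm}. Section~\ref{sec:related} discusses earlier work and the origin of the ideas used.

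\section{Leveraged Matrix Completion: A Brief Review}\label{sec:review}

Throughout, $n\ge2$, $r\ge1$, and logarithms are natural. Given the entries of $M$ on a set $\Omega\subseteq[1:n]^2$, we minimize the nuclear norm, that is, the sum of the singular values:
\begin{equation}\label{eq:program}
\min_{A\in\R^{n\times n}}\|A\|_*\quad\text{subject to}\quad A[i,j]=M[i,j],\quad (i,j)\in\Omega.
\end{equation}

\begin{prop}[Leveraged completion {\cite[Theorem~2]{CBSW}}]\label{prop:lmc}
There is a universal constant $C_2>0$ with the following property. Put $\lambda=C_2\,r\log^2(n)/n$. Suppose that each $(i,j)$ belongs to $\Omega$ independently with probability $Q[i,j]$, where
\begin{equation}\label{eq:lmc}
Q[i,j]\ge\min\{1,\lambda(\mu_i+\nu_j)\}\quad\text{and}\quad Q[i,j]\ge n^{-10},\qquad i,j\in[1:n].
\end{equation}
Then $M$ is the unique solution of \eqref{eq:program} with probability exceeding $1-n^{-10}$.
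\end{prop}

For square matrices, \cite{CBSW} has $c_0\log^2(2n)$ in place of $C_2\log^2n$ and failure probability at most $5(2n)^{-10}<n^{-10}$, so one may take $C_2=4c_0$. This is the result quoted as Proposition~2 in \cite{EWW}, and we keep the name of its constant.

\section{$\alg$: The Algorithm and Its Analysis}\label{sec:alg}

Figure~\ref{fig:alg} restates the algorithm of \cite{EWW}. We make two conventions explicit: probabilities are capped at one, and the estimates are zero if Phase~1 finds no nonzero entry.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Input:} $r$, $\kappa$, a rate $p\in(0,1]$, and access to the entries of $M$.
\begin{enumerate}
\item \textbf{(Phase 1)} Put each $(i,j)$ in $\Omega_1$ independently with probability $p$. Let $Y$ equal $M$ on $\Omega_1$ and zero elsewhere.
\item \textbf{(Estimation)} If $Y=0$, set all $\widehat\mu_i,\widehat\nu_j$ to zero. Otherwise set
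\[
\widehat\mu_i=n\kappa^2\frac{\|Y[i,:]\|_2^2}{\|Y\|_F^2},\qquad
\widehat\nu_j=n\kappa^2\frac{\|Y[:,j]\|_2^2}{\|Y\|_F^2}.
\]
\item \textbf{(Phase 2)} Using fresh randomness, put each $(i,j)$ in $\Omega_2$ independently with probability
\[
Q[i,j]=\min\{1,\;p+3\lambda(\widehat\mu_i+\widehat\nu_j)\}.
\]
\end{enumerate}
\textbf{Output:} a solution $\widehat M$ of \eqref{eq:program} with $\Omega=\Omega_1\cup\Omega_2$.
\end{minipage}}
\caption{The algorithm $\alg$ of \cite{EWW}, with $\lambda$ as in Proposition~\ref{prop:lmc}.}\label{fig:alg}
\end{figure}

\subsection{Theoretical guarantees}

The algorithm does not depend on how rows and columns are labeled, so assume that $\mu_1\ge\dots\ge\mu_n$ and $\nu_1\ge\dots\ge\nu_n$. Set $\mu_{n+1}=\nu_{n+1}=0$ and
\begin{equation}\label{eq:s}
s_L=\frac{r^2}{n^2}\sum_{k=1}^L(\mu_k^2+\nu_k^2)+\frac rn(\mu_{L+1}+\nu_{L+1}),\qquad L\in[0:n].
\end{equation}
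We need only one fact about the accuracy of Phase~1.

\begin{lem}[Scores are rarely underestimated]\label{lem:under}
For all $p\in(0,1]$, $L\in[0:n]$, and $i,j\in[1:n]$,
\[
\Prob(3\widehat\mu_i<\mu_i)\le\frac{4s_L}{p},\qquad
\Prob(3\widehat\nu_j<\nu_j)\le\frac{4s_L}{p}.
\]
\end{lem}

\begin{thm}[Main result]\label{thm:main}
Let $\tau\in[0,1/3]$ and $C_3\ge\max\{16,C_2\}$. Suppose that $p\in(0,1]$ satisfies
\begin{equation}\label{eq:hyp}
p\ge C_3\max\{L/\tau,\ \log^2n\}\,s_L\qquad\text{for some }L\in[0:n].
\end{equation}
(If $\tau=0$, only $L=0$ is allowed, and $L/\tau$ is read as $0$.) Then $\alg$ returns $\widehat M=M$ with probability exceeding $1-(\tau+n^{-10})$, and
\begin{equation}\label{eq:count}
\E|\Omega|\le2pn^2+6C_2\,rn\kappa^2\log^2n.
\end{equation}
\end{thm}

Theorem~4 of \cite{EWW} has exactly these conclusions. In our notation, it assumes that
\[
p\ge C_3\min_{L\in[0:n]}\Big(\max\{L\kappa^4/\tau,\ \log^2n\}\,s_L\Big),\qquad C_3=\max\{16,C_1,C_2\},
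\]
where $C_1$ is a further universal constant, and also that $\lambda(\mu_i+\nu_j)\ge n^{-4}$ for all $i,j$. Since $\kappa\ge1$, Theorem~\ref{thm:main} contains that result, constants included. The factor $\kappa^2$ in \eqref{eq:count} is built into the estimates and remains.

Replacing Chebyshev's inequality with an exponential moment gives the following complement. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{prop}[Logarithmic dependence on the confidence]\label{prop:exp}
For $\tau\in(0,1/3]$, the conclusions of Theorem~\ref{thm:main} also hold if \eqref{eq:hyp} is replaced by the condition that $p\ge16s_L\log(2n/\tau)$ for some $L\in[0:n]$.
\end{prop}

As an example, take the power-law model of \cite[Corollary~5]{EWW} with largest score $\eta=\sqrt{n/r}$. Thus, for some $T>0$, we have $\mu_k,\nu_k\le\eta k^{-(1+T)}$ for all $k\le L=\lceil\eta^{1/(1+T)}\rceil$. Then $\mu_{L+1},\nu_{L+1}\le1$, and so $s_L\le4(r\eta/n)^2+2r/n=6r/n$. For fixed $\kappa$ and $\tau$, Proposition~\ref{prop:exp} gives $O(rn\log^2n)$ expected samples, the same order as Proposition~\ref{prop:lmc} with known scores. At $T=1/2$, the bound in \cite{EWW} has an additional term of order $n^{4/3}r^{2/3}$.

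\subsection{Proofs}

\subsubsection{Proof of Lemma~\ref{lem:under}}\label{sec:pflem}

\begin{proof}
Transposing $M$ preserves $s_L$, so it suffices to treat row $i$. We may assume that $\mu_i>0$, in which case $M[i,:]\ne0$.

Take any nonzero row $k$, and let $x=M[k,:]/\|M[k,:]\|_2$. Then $x=zV^*$ for a unit vector $z$, so $x_j^2\le\|V[j,:]\|_2^2=r\nu_j/n$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:fourth}
\sum_{j}x_j^4\le\sum_{j\le L}\Big(\frac{r\nu_j}{n}\Big)^2+\frac{r\nu_{L+1}}{n}\sum_{j>L}x_j^2\le s_L.
\end{equation}
Let $\delta_{kj}$ be the indicator of $(k,j)\in\Omega_1$, and define
\[
X_k=\frac{\|Y[k,:]\|_2^2}{\|M[k,:]\|_2^2}=\sum_j\delta_{kj}x_j^2,\qquad
X=\frac{\|Y\|_F^2}{\|M\|_F^2}=\sum_{k:\,M[k,:]\neq0}\frac{\|M[k,:]\|_2^2}{\|M\|_F^2}\,X_k.
\]
Each $X_k$ has mean $p$ and, by \eqref{eq:fourth}, standard deviation at most $\sqrt{p(1-p)s_L}$. Standard deviation obeys the triangle inequality, so the same holds for the convex combination $X$. For the same reason, $Z=3X_i-X$ satisfies
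\begin{equation}\label{eq:moments}
\E Z=2p,\qquad\operatorname{Var}Z\le16\,p(1-p)s_L.
\end{equation}
Chebyshev's inequality gives $\Prob(Z\le0)\le4s_L/p$. If instead $Z>0$, then $Y\neq0$ and
\[
3\widehat\mu_i=\frac{3X_i}{X}\cdot n\kappa^2\,\frac{\|U[i,:]\Sigma\|_2^2}{\|\Sigma\|_F^2}
\ge n\kappa^2\,\frac{\sigma_r^2\|U[i,:]\|_2^2}{r\sigma_1^2}=\mu_i.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfthm}

\begin{proof}
Fix $L$ as in \eqref{eq:hyp}, and apply Lemma~\ref{lem:under} to the first $L$ rows and the first $L$ columns. The remaining scores are at most $\mu_{L+1}$ and $\nu_{L+1}$, respectively. So, except with probability at most $8Ls_L/p\le\tau/2$, every pair $(i,j)$ satisfies
\[
\lambda(\mu_i+\nu_j)\le\lambda(\mu_{L+1}+\nu_{L+1})+3\lambda(\widehat\mu_i+\widehat\nu_j)\le p+3\lambda(\widehat\mu_i+\widehat\nu_j).
\]
The last step uses $\lambda(\mu_{L+1}+\nu_{L+1})\le C_2s_L\log^2n\le p$. This gives the first condition in \eqref{eq:lmc}. The second always holds: $Q[i,j]\ge p\ge s_L\ge1/n$, by \eqref{eq:fourth} and the fact that $\sum_jx_j^4\ge1/n$ for a unit vector.

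Condition on any such outcome of Phase~1. By Proposition~\ref{prop:lmc}, with probability exceeding $1-n^{-10}$, $M$ is the unique minimizer under the constraints from $\Omega_2$. It remains so when we add the constraints from $\Omega_1$, which it satisfies. This proves the recovery claim.

Finally, $\sum_i\widehat\mu_i=\sum_j\widehat\nu_j\le n\kappa^2$ for every outcome. Therefore
\[
\E|\Omega|\le pn^2+\E\sum_{i,j}Q[i,j]\le2pn^2+6\lambda n^2\kappa^2,
\]
which is \eqref{eq:count}.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:exp}}

\begin{proof}
Write the variable $Z$ of Section~\ref{sec:pflem} as $\sum_{k,j}w_{kj}\delta_{kj}$. The coefficients do not depend on $p$, so \eqref{eq:moments} at $p=1/2$ shows that $\sum w_{kj}=2$ and $\sum w_{kj}^2\le16s_L$. Moreover,
\[
-w_{kj}\le\frac{M[k,j]^2}{\|M\|_F^2}\le\frac{r^2}{n^2}\mu_k\nu_j\le\frac{r^2}{n^2}(\mu_1^2+\nu_1^2)\le s_L.
\]
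The second inequality uses $|M[k,j]|\le\sigma_1\|U[k,:]\|_2\|V[j,:]\|_2$ and $\sigma_1\le\|M\|_F$. The last is immediate for $L\ge1$, and holds for $L=0$ because $\mu_1,\nu_1\le n/r$.

Take $t=1/(16s_L)$. Since $e^u\le1+u+u^2$ for $u\le1$,
\[
\Prob(Z\le0)\le\E e^{-tZ}=\prod_{k,j}\big(1+p(e^{-tw_{kj}}-1)\big)
\le e^{p(-2t+16s_Lt^2)}=e^{-p/(16s_L)}\le\frac{\tau}{2n}.
\]
Thus, with probability at least $1-\tau$, we have $\mu_i\le3\widehat\mu_i$ and $\nu_j\le3\widehat\nu_j$ for \emph{all} $i$ and $j$. Together with $p\ge s_L\ge1/n$, this gives \eqref{eq:lmc}. The last two paragraphs of Section~\ref{sec:pfthm} now apply unchanged.
\end{proof}

\section{Related Work}\label{sec:related}

Two-phase leveraged sampling was proposed and tested numerically in \cite{CBSW}. The closest work to ours is \cite{EWW}, which contains the only earlier proof of the $\alg$ guarantee that we know. Besides the algorithm and the quantity $s_L$, we owe to that paper the use of Chebyshev's inequality, the splitting of a sum of fourth powers at index $L$, the idea of covering small scores with the uniform term $p$, and the sample count. What we add is the normalization of each row by its own norm, and the treatment of numerator and denominator together through $3X_i-X$.

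Neither device is new in itself. The bound $x_j^2\le r\nu_j/n$ is the standard extremal property of leverage scores. Studying a random ratio through a linear combination of its numerator and denominator is classical in statistics; see Fieller \cite{Fieller}. Relative-error estimates of the energy of an incoherent vector from sampled coordinates appear in Balzano, Recht, and Nowak \cite{BRN}. Krishnamurthy and Singh \cite{KS} and Wang and Singh \cite{WS} use such estimates to guide further sampling in matrix approximation and column selection. Proposition~\ref{prop:exp} uses the usual Chernoff method.

Wang, Zhang, and Zhang \cite{WZZ} estimate leverage scores from uniform samples through a truncated singular value decomposition, with additive error. Recently, Hariri \cite{Hariri} showed that $O(rn\log n)$ independently sampled entries suffice when the scores are known, using a different sampling rule. That work concerns nonadaptive designs and does not analyze a preliminary estimation phase.

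\end{document}
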